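# Aubin Continuity and Optimality of Strict Pontryagin Extremals under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the map that sends a bounded nonanticipative canonical perturbation of a stochastic control problem to its Pontryagin extremals. The dynamics are nonlinear with additive noise, the data and their state gradients are bounded and Lipschitz, and the control set is any compact set. Suppose that the filtration is conditionally atomless, as it is when it carries a Brownian motion, and that the reference control is a uniformly strict minimizer of the Hamiltonian. We prove that Aubin continuity, Lipschitzian localization, and strong local optimality of all nearby extremals with uniform quadratic growth are equivalent. Thus optimality is a consequence of stability. Conditionally atomless filtrations are the only ones for which this is true. For smooth data and independent inequality constraints, the three properties are also equivalent to a strong second-order condition. Finally, consider a Lipschitz forward–backward SDE whose diffusion coefficient does not involve the martingale integrand. We show that Aubin continuity in $L^2$ at one solution implies global well-posedness.

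**Mathematics Subject Classifications (2020):** 49K40, 49J53, 49K45, 93E20, 60H10.

**Key words:** Aubin continuity, Lipschitzian localization, minimum principle, sufficient conditions, stochastic control, decoupling field.

## 1. Introduction

This paper relates three properties of a solution of first-order optimality conditions: Aubin continuity of the solution map, Lipschitzian localization, and local optimality. Dontchev, Hager, Malanowski and Veliov [5] treated a deterministic control problem with inequality constraints. They showed that the first two properties coincide, and are governed by a second-order condition, *provided that all nearby stationary points are local minimizers*. They noted that stability alone does not yield the second-order condition, and they asked when exactly the two continuity properties agree. We show that the situation changes when perturbations may depend on information that keeps arriving. Aubin continuity at a uniformly strict extremal then implies both of the other properties, for an arbitrary compact control set.

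For variational inequalities in $\mathbf R^n$, the known answers depend on geometry. The two continuity properties agree for polyhedral sets [7] and for $C^2$-cone reducible sets [12]. They differ for general convex sets [12] and for gradients of $C^{1,1}$ functions [11]. Their equivalence at local minimizers was conjectured in [9] and proved for definable functions in [14]. The link between stability and uniform quadratic growth [2, 8] also presupposes a minimizer.

A scalar example shows why information matters. Minimize $\mathbb E[\frac12\int_0^1u^2dt-x(1)^2+\eta x(1)]$ subject to $\dot x=u$, $x(0)=0$. In the deterministic problem the extremal is unique and linear in $\eta$, although it is not a minimizer. Now let $\eta=\int_0^1\beta\,dW$. The martingale integrand $Z$ of the costate must satisfy $(2t-1)Z=\beta$. Random perturbations therefore detect the conjugate time $t=1/2$, which deterministic ones miss.

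The closest antecedent is Yong's study [17] of linear forward–backward equations with constant coefficients, where solvability forces a determinant condition at intermediate times. For nonlinear equations, well-posedness has been derived from a short horizon [1], monotonicity [15], nondegeneracy [3], or a Lipschitz decoupling field [13]. Sufficiency of the stochastic minimum principle is usually obtained from convexity [18]. Lipschitz feedback laws are obtained from coercivity [6, 16]. We borrow the backward continuation of [3, 13]. The new step is to extract the bound that drives it from a set-valued stability property, with no monotonicity or optimality assumption.

Section 2 states the main theorem. Section 3 contains the two mixing arguments on which it rests, and Section 4 completes the proof. Section 5 gives the second-order characterization. Section 6 shows that the hypothesis on the filtration is necessary. Section 7 treats forward–backward equations, where multiplicative noise is allowed. Control-dependent diffusion and state constraints are not covered.

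## 2. The Pontryagin Map

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le1},P)$ satisfy the usual conditions, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Processes are progressively measurable, martingales are càdlàg, and "a.e." refers to $dt\otimes P$. The norm $\|\cdot\|$ is the essential supremum in all variables, and products carry the maximum norm. The letter $C$ denotes constants that may change from line to line.

**DEFINITION 2.1.** A set-valued map $S$ is *Aubin continuous* at $(\bar p,\bar w)\in\operatorname{graph}S$ with constant $M$ if there are $r_1,r_2>0$ with the following property. For all $p,p'\in B_{r_1}(\bar p)$ and $w\in S(p)\cap B_{r_2}(\bar w)$, some $w'\in S(p')$ satisfies $\|w-w'\|\le M\|p-p'\|$. The map has a *Lipschitzian localization* there if, for some such radii, $p\mapsto S(p)\cap B_{r_2}(\bar w)$ is single-valued and Lipschitz on $B_{r_1}(\bar p)$.

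**DEFINITION 2.2** (cf. [4]). The filtration is *conditionally atomless* if, for all $s<t$ and $A\in\mathcal F_t$ with $P(A)>0$, there is $B\subset A$ in $\mathcal F_t$ that is not almost surely of the form $A\cap A'$ with $A'\in\mathcal F_s$.

This holds if there is an $(\mathcal F_t)$-Brownian motion $W$. Otherwise $W_t-W_s$ would agree with an $\mathcal F_s$-measurable variable on an event of positive probability, which independence excludes.

Let $U\subset\mathbf R^m$ be compact. A *control* is a process with values in $U$. The problem is

$$
\begin{aligned}
&\text{minimize } J_p(u)=\mathbb E\Big[\gamma(x(1))+\eta\cdot x(1)+\int_0^1\big(\varphi(t,x,u)+\psi\cdot x+\vartheta\cdot u\big)dt\Big]\\
&\text{subject to }\ \dot x=f(t,x,u)+\xi,\qquad x(0)=\zeta,
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbf R^n$. The parameter is $p=(\zeta,\pi)$, where $\pi=(\xi,\psi,\vartheta,\eta)$. Here $\xi,\psi,\vartheta$ are bounded processes, and $\zeta,\eta$ are bounded and measurable with respect to $\mathcal F_0$ and $\mathcal F_1$, respectively. In Sections 2–6 we assume:

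**(A)** The random functions $f,\varphi$ are progressively measurable and $\gamma$ is $\mathcal F_1$-measurable. They are differentiable in $x$. They and their $x$-gradients are bounded and Lipschitz in $(x,u)$, uniformly in $(t,\omega)$.

An equation $dX=f(t,X,u)dt+dN$ with adapted càdlàg noise $N$ takes this form for $x=X-N$.

Put $z=(x,q)$ and $H(t,z,u)=\varphi(t,x,u)+q\cdot f(t,x,u)$. An *extremal* is a triple $w=(x,q,u)$, with $q$ bounded and càdlàg, that satisfies the state equation in (1) and

$$q(t)=\mathbb E_t\Big[\nabla\gamma(x(1))+\eta+\int_t^1\big(\nabla_xH(r,z,u)+\psi\big)dr\Big],\tag{2}$$

$$u(t)\in\operatorname*{argmin}_{v\in U}\big\{H(t,z(t),v)+\vartheta(t)\cdot v\big\}\quad\text{a.e.}\tag{3}$$

Let $S(p)$ be the set of extremals, and fix $\bar w=(\bar z,\bar u)\in S(0)$. We call $\bar w$ *uniformly strict* if:

**(W)** For each $r>0$ there is $\kappa>0$ such that, a.e., $H(t,\bar z,v)\ge H(t,\bar z,\bar u)+\kappa$ for all $v\in U$ with $|v-\bar u(t)|\ge r$.

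No rate of growth is required in (W).

For $s\in[0,1]$, let $S_s(\zeta,\pi)$ be the set of extremals on $[s,1]$ with $x(s)=\bar x(s)+\zeta$, where $\zeta$ is now $\mathcal F_s$-measurable. Thus $S_0=S$. Continuity properties of these maps always refer to the point $(0,\bar w)$.

**THEOREM 2.1.** *Assume* (A) *and* (W), *and let the filtration be conditionally atomless. The following are equivalent:*

(i) *$S$ is Aubin continuous;*

(ii) *$S$ has a Lipschitzian localization;*

(iii) *the maps $S_s$, $0\le s\le1$, have Lipschitzian localizations with common radii and a common constant;*

(iv) *there are $c,\rho>0$ such that every $(p,x,q,u)\in\operatorname{graph}S$ within distance $\rho$ of $(0,\bar w)$ satisfies*

$$J_p(v)\ge J_p(u)+c\,\mathbb E\int_0^1|v-u|^2dt\tag{4}$$

*for all controls $v$ whose trajectory $y$ obeys $\|y-x\|\le\rho$;*

(v) *statement* (iv) *holds with $\|v-u\|\le\rho$ in place of $\|y-x\|\le\rho$.*

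*For an arbitrary filtration,* (iii)–(v) *remain equivalent and imply* (i) *and* (ii). *If $U$ is convex and $H(t,\bar z(t),\cdot)$ is convex a.e., then* (W) *may be omitted.*

Conditions (i) and (ii) contain no hypothesis that any extremal solves (1); compare [5, Theorem 5.1]. The data may be deterministic, with randomness entering only through the perturbations.

We record three elementary facts.

**PROPERTY 2.1.** Let $z=\bar z+a$ with a constant vector $a=(a',a'')$, and let $u$ satisfy (3) for $(z,\vartheta)$. Then $(z,u)\in S(p)$ for a parameter $p$ with component $\vartheta$ and $\|p\|\le C(|a|+\|u-\bar u\|+\|\vartheta\|)$.

Indeed, take $\zeta=a'$, $\eta=a''+\nabla\gamma(\bar x(1))-\nabla\gamma(x(1))$, and

$$\xi=f(t,\bar x,\bar u)-f(t,x,u),\qquad\psi=\nabla_xH(t,\bar z,\bar u)-\nabla_xH(t,z,u).\tag{5}$$

**PROPERTY 2.2.** Let $S_s$ have a Lipschitzian localization with constant $K$. Write $\Theta_\pi(\zeta)=q(s)-\bar q(s)$ for the localized element of $S_s(\zeta,\pi)$. For small $\zeta,\zeta',\pi$,

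$$|\Theta_\pi(\zeta)-\Theta_\pi(\zeta')|\le K|\zeta-\zeta'|\quad\text{almost surely}.\tag{6}$$

To see this, note that two extremals on $[s,1]$ can be pasted along any event of $\mathcal F_s$. For rational $\delta>0$ take $A=\{|\zeta-\zeta'|\le\delta\}$, and compare $\zeta$ with $1_A\zeta'+1_{A^c}\zeta$.

**PROPERTY 2.3.** Let $w\in S_s(p)$ with $\|w-\bar w\|\le1$. Let $v$ be a control whose trajectory $y$ has $y(s)=x(s)$, and put $d=y-x$. The difference $\Delta J$ between the costs of $v$ and $u$ on $[s,1]$ is

$$
\begin{aligned}
\Delta J={}&\mathbb E\big[\gamma(y(1))-\gamma(x(1))-\nabla\gamma(x(1))\cdot d(1)\big]\\
&+\mathbb E\int_s^1\big[H(t,y,q,v)-H(t,z,u)+\vartheta\cdot(v-u)-\nabla_xH(t,z,u)\cdot d\big]dt.
\end{aligned}\tag{7}
$$

This follows by inserting (2) into $\mathbb E\int q\cdot\dot d\,dt$ and applying Fubini's theorem, since $\dot d$ is adapted. With $\mathcal E(v)=H(t,z,v)-H(t,z,u)+\vartheta\cdot(v-u)$, we obtain

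$$\Big|\Delta J-\mathbb E\int_s^1\mathcal E(v)\,dt\Big|\le C\|d\|\Big(\|d\|+\mathbb E\int_s^1|v-u|\,dt\Big).\tag{8}$$

## 3. Aubin Continuous Extremals

Aubin continuity in $L^\infty$ does not say where a solution changes. A perturbation confined to a small set may be answered by a change everywhere. We overcome this by placing two solutions on interlaced sets, so that both must be continued from almost the same state. The first lemma interlaces them in time. It adapts Kenderov's argument for monotone maps [10], and uses neither (W) nor Definition 2.2.

**LEMMA 3.1.** *Let $S$ be Aubin continuous with constant $M$. There is $r_0>0$ with the following property. Suppose that $u_i$ satisfies* (3) *for $(\bar z+a,\vartheta_i)$, $i=1,2$, where $a$ is constant and $|a|,\|\vartheta_i\|,\|u_i-\bar u\|\le r_0$. Then*

$$\|u_1-u_2\|\le2M\|\vartheta_1-\vartheta_2\|.$$

*Proof.* Fix a unit vector $e$ and a number $\varepsilon$ with $\|\vartheta_1-\vartheta_2\|<\varepsilon\le3r_0$. Let $h=1/(2k)$ and $T_k=\bigcup_{j=0}^{k-1}[2jh,(2j+1)h)$.

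Use $(u_1,\vartheta_1)$ on $T_k$ and $(u_2,\vartheta_2)$ elsewhere. By Property 2.1 this gives a point of graph $S$, close to $(0,\bar w)$ if $r_0$ is small. Change its $\vartheta$-component to $\vartheta_1+\varepsilon e$ on $T_k$ and to $\vartheta_1$ elsewhere. Aubin continuity supplies an extremal $(z^k,u^k)$ for the new parameter within distance $M\varepsilon$.

Define

$$\mathcal H(t,z,\theta)=\min_{v\in U}\{H(t,z,v)+\theta\cdot v\},\qquad
\chi(t,z)=\frac{\mathcal H(t,z,\vartheta_1(t)+\varepsilon e)-\mathcal H(t,z,\vartheta_1(t))}{\varepsilon}.$$

By (3), $\chi(t,z^k)\ge e\cdot u^k$ on $T_k$, and $\chi(t,z^k)\le e\cdot u^k$ elsewhere. Hence, a.e. on $T_k\times\Omega$,

$$e\cdot\big(u_1(t)-u_2(t+h)\big)-2M\varepsilon\le\chi(t,z^k(t))-\chi(t+h,z^k(t+h)).\tag{9}$$

Each $z^k$ is the sum of a process that is Lipschitz in $t$ and a bounded martingale, with bounds independent of $k$. Orthogonality of martingale increments gives

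$$\mathbb E\int_0^{1-h}|z^k(t+h)-z^k(t)|^2dt\le Ch.$$

The values of all $z^k$ lie in a fixed ball $\mathcal Z$, on which $\chi$ is uniformly Lipschitz in $z$. Also $\chi\in L^1([0,1]\times\Omega;C(\mathcal Z))$, and time translations are continuous in this space. So the right side of (9) tends to zero in $L^1$.

Take positive parts in (9), integrate, and use that $1_{T_k}\to1/2$ weakly\*. This yields

$$\mathbb E\int_0^1\big(e\cdot(u_1-u_2)-2M\varepsilon\big)^+dt=0.$$

Now let $e$ range over a countable dense set and let $\varepsilon$ decrease to $\|\vartheta_1-\vartheta_2\|$. □

We use the lemma to establish the following pointwise property.

**(Q)** There are $r,c_0>0$ such that, a.e., for all $|z-\bar z(t)|\le r$ and $|\theta|\le r$, some $\hat u=\hat u(t,z,\theta)\in U$ satisfies

$$H(t,z,v)+\theta\cdot v\ge H(t,z,\hat u)+\theta\cdot\hat u+c_0|v-\hat u|^2\quad\text{for all }v\in U.$$

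Since $U$ is compact, it suffices to verify this for rational $\theta$ and rational $z-\bar z(t)$.

**COROLLARY 3.1.** *Aubin continuity of $S$ and* (W) *imply* (Q). *If $U$ and $H(t,\bar z(t),\cdot)$ are convex, Aubin continuity implies* (W).

*Proof.* For rational $(a,\theta)$ choose a control $u_{a,\theta}$ satisfying (3) for $(\bar z+a,\theta)$. By (W), there is $r\le r_0/2$ such that $\|u_{a,\theta}-\bar u\|\le r_0$ whenever $|a|,|\theta|\le2r$.

Take rational $a,\theta,d$ of norm at most $r$. Put $u=u_{a,\theta}$, $u'=u_{a,\theta+d}$ and $\ell(v)=H(t,\bar z+a,v)+\theta\cdot v$. Lemma 3.1 gives

$$\ell(v)+d\cdot v\ge\ell(u')+d\cdot u'\ge\ell(u)+d\cdot u-2M|d|^2.$$

The inequality between the outer terms extends to all $|d|\le r$. Choose $d=\lambda(u-v)$ with $\lambda=\min\{1/(4M),\,r/(1+\operatorname{diam}U)\}$. This proves (Q) with $c_0=\lambda/2$.

In the convex case, let $\mu=\min\{1,1/(4M)\}$ and $0<r\le r_0/2$. For a control $v$ with $\|v-\bar u\|\le r$, let $u$ minimize $H(t,\bar z,\cdot)+\frac\mu2|\cdot-v|^2$ over $U$. Comparison with $\bar u$ gives $|u-v|\le r$. By convexity, $u$ satisfies (3) with $\vartheta=\mu(u-v)$. Lemma 3.1 then gives $\|u-\bar u\|\le r/2$. Wherever $|v-\bar u|=r$, it follows that

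$$H(t,\bar z,v)\ge H(t,\bar z,u)+\tfrac\mu2|u-v|^2\ge H(t,\bar z,\bar u)+\mu r^2/8.$$

Apply this along the segments from $\bar u$ to the points of a countable dense subset of $U$. Convexity gives (W). □

Assume (Q) for the rest of this section. Adding its inequalities at two points shows that $\hat u$ is Lipschitz in $(z,\theta)$. Near the reference point, (3) is equivalent to $u=\hat u(t,z,\vartheta)$. Put

$$F(t,z,\theta)=f(t,x,\hat u),\qquad G(t,z,\theta)=\nabla_xH(t,z,\hat u),$$

and let $L\ge1$ be a common Lipschitz constant of $F$, $G$ and $\nabla\gamma$ there.

**PROPERTY 3.1.** Let $w\in S_s(a,\pi)$, where $a$ is constant and $(a,\pi,w)$ is near $(0,\bar w)$. Then $w$ extends to an extremal on $[0,1]$ whose parameter agrees with $\pi$ on $[s,1]$. The resulting point of graph $S$ lies within $C(\|\pi\|+\|w-\bar w\|)$ of $(0,\bar w)$.

For $t<s$, take $x=\bar x+a$, $q(t)=\bar q(t)+\mathbb E_t[q(s)-\bar q(s)]$, $\vartheta=0$ and $u=\hat u(t,z,0)$. Define $\xi,\psi$ by (5).

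The second lemma interlaces two solutions across scenarios. Its point is that the final constant does not depend on $s$ or on $K$.

**LEMMA 3.2.** *Assume* (Q). *Let the filtration be conditionally atomless, and let $S$ be Aubin continuous with constant $M$. Suppose that $0<s<1$ and that $S_s$ has a Lipschitzian localization with some constant $K$. Then, for all sufficiently small $\pi$ and constant vectors $a_1,a_2$,*

$$\|\Theta_\pi(a_1)-\Theta_\pi(a_2)\|\le2ML|a_1-a_2|.$$

*Proof.* Put $\delta=|a_1-a_2|$, and let $w^i$ be the localized element of $S_s(a_i,\pi)$. If the estimate fails, there are $\varepsilon>0$ and $A\in\mathcal F_s$ with $P(A)>0$ such that

$$|\Theta_\pi(a_1)-\Theta_\pi(a_2)|>2ML\delta+(4K+6)\varepsilon\quad\text{on }A.$$

Let $\mathcal N$ be a finite $\varepsilon$-net, containing $a_1$ and $a_2$, of the ball of constant vectors on which $\Theta_\pi$ is defined. After shrinking $A$, there are nonrandom vectors $\theta_a$ with $|\Theta_\pi(a)-\theta_a|\le\varepsilon$ on $A$ for every $a\in\mathcal N$. In particular,

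$$|\theta_{a_1}-\theta_{a_2}|>2R,\qquad R:=ML\delta+(2K+2)\varepsilon.\tag{10}$$

Choose $s'<s$ so that $x-\bar x$ varies by at most $\varepsilon$ on $[s',s]$ for every trajectory with $\|\xi\|\le1$. By Definition 2.2, there is $B\subset A$ in $\mathcal F_s$ that is not the trace on $A$ of an event of $\mathcal F_{s'}$.

On $[s,1]$ define

$$z=(x^2+a_1-a_2,\;q^2)\ \text{ on }B,\qquad z=z^1\ \text{ off }B,\qquad u=\hat u(t,z,\vartheta).$$

The shift changes $F$, $G$ and $\nabla\gamma$ by at most $L\delta$. Thus $w=(z,u)$ belongs to $S_s(a_1,\tilde\pi)$ for some $\tilde\pi$ with $\|\tilde\pi-\pi\|\le L\delta$. Extend $w$ to $[0,1]$ by Property 3.1. If $a_1,a_2,\pi$ are small, the extension is close to $(0,\bar w)$, uniformly in $\varepsilon$ and $B$.

Now replace $\tilde\pi$ by $\pi$ on $[s,1]$, including the terminal component. Aubin continuity gives an extremal $w'$ with $\|w'-w\|\le ML\delta$. Its restriction to $[s,1]$ lies in the localization of $S_s$, so

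$$q'(s)-\bar q(s)=\Theta_\pi\big(x'(s)-\bar x(s)\big).$$

Choose an $\mathcal F_{s'}$-measurable $\alpha$ with values in $\mathcal N$ and $|x'(s')-\bar x(s')-\alpha|\le\varepsilon$. By (6),

$$|q'(s)-\bar q(s)-\theta_\alpha|\le(2K+1)\varepsilon\quad\text{on }A.$$

On the other hand, $q'(s)$ is within $ML\delta$ of $q^2(s)$ on $B$, and within $ML\delta$ of $q^1(s)$ on $A\setminus B$. Therefore $|\theta_\alpha-\theta_{a_2}|\le R$ on $B$, and $|\theta_\alpha-\theta_{a_1}|\le R$ on $A\setminus B$. By (10),

$$B=A\cap\{|\theta_\alpha-\theta_{a_2}|\le R\}\quad\text{almost surely}.$$

The event in braces belongs to $\mathcal F_{s'}$. This contradicts the choice of $B$. □

## 4. Lipschitzian Localization and Optimality

The next lemma is a local version of the continuation argument in [3, 13].

**LEMMA 4.1.** *Assume* (Q). *Suppose there is $K_0$ such that, whenever $0<s<1$ and $S_s$ has a Lipschitzian localization,*

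$$\|\Theta_\pi(a_1)-\Theta_\pi(a_2)\|\le K_0|a_1-a_2|\tag{11}$$

*for all $\pi$ and constant $a_1,a_2$ in a neighborhood of zero, which may depend on $s$. Then condition* (iii) *of Theorem 2.1 holds.*

*Proof.* Take $K_0\ge L$. Then $S_1$ has a Lipschitzian localization satisfying (11). Put $\tau=1/(2L(K_0+1))$.

Suppose that $S_s$ has a Lipschitzian localization, with $s>0$. By (6), estimate (11) extends to simple random initial values, and then to all small ones. For $\max\{0,s-\tau\}\le s'\le s$, define a map $z\mapsto\tilde z$ on bounded adapted càdlàg processes on $[s',s]$ by

$$
\begin{aligned}
\tilde x(t)&=\bar x(s')+\zeta+\int_{s'}^t\big(F(r,z,\vartheta)+\xi\big)dr,\\
\tilde q(t)&=\mathbb E_t\Big[\bar q(s)+\Theta_\pi\big(\tilde x(s)-\bar x(s)\big)+\int_t^s\big(G(r,z,\vartheta)+\psi\big)dr\Big].
\end{aligned}
$$

It fixes $\bar z$ when $p=0$. In a neighborhood of $(0,\bar z)$ independent of $s'$, it is Lipschitz in $p$ and contracts in $z$ by the factor $(K_0+1)L\tau=1/2$. So it has a locally unique fixed point, which is Lipschitz in $p$.

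Joining these fixed points to the localized elements of $S_s$ gives exactly the elements of $S_{s'}(p)$ near $\bar w$. Hence $S_{s'}$ has a Lipschitzian localization, uniformly in $s'$. Finitely many such steps cover $[0,1]$. □

*Proof of Theorem 2.1.* The implications (iii) ⇒ (ii) ⇒ (i) are immediate, and Gronwall's inequality gives (iv) ⇒ (v).

**(i) ⇒ (iii).** Combine Corollary 3.1 with Lemmas 3.2 and 4.1. This is the only implication that uses Definition 2.2.

**(iii) ⇒ (iv).** We use a discrete form of Weierstrass's field of extremals. Condition (Q) holds by Corollary 3.1. Take $\rho$ small enough that the extremals below, and their restrictions to later intervals, lie in the common localization and in the region covered by (Q).

Let $(p,w)$, $v$ and $y$ be as in (iv), and put $t_j=j/k$. Let $w^j$ be the localized element of $S_{t_j}(y(t_j)-\bar x(t_j),\pi)$. Let $v^j$ equal $v$ before $t_j$ and $u^j$ afterwards. Then $v^0=u$ and $v^k=v$.

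The trajectories of $v^j$ and $v^{j+1}$ agree up to $t_j$. They differ by at most $C/k$ on $[t_j,t_{j+1}]$, since $f$ is bounded. By (iii), they differ by at most $C/k$ afterwards as well. Apply (8) to $w^j$, and use (Q) and Young's inequality:

$$J_p(v^{j+1})-J_p(v^j)\ge\frac{c_0}2\,\mathbb E\int_{t_j}^{t_{j+1}}|v-u^j|^2dt-\frac C{k^2}.$$

Define $e_k=v-u^j$ on $[t_j,t_{j+1})$. Summation gives

$$J_p(v)-J_p(u)\ge\frac{c_0}2\,\mathbb E\int_0^1|e_k|^2dt-\frac Ck.\tag{12}$$

For $t\ge t_j$, inequality (6) at time $t$ gives $|q^j(t)-q(t)|\le C|x^j(t)-x(t)|$. Since $\hat u$ is Lipschitz, the same type of bound holds a.e. for $|u^j-u|$. Consequently

$$|v-u|\le|e_k|+C|y-x|+C/k,\qquad|y(t)-x(t)|\le C\int_0^t|v-u|\,dr.$$

Gronwall's inequality yields $\int|v-u|^2\le C\int|e_k|^2+C/k^2$ almost surely. Insert this into (12) and let $k\to\infty$.

**(v) ⇒ (iii).** We first prove (Q). For small rational $(a,\theta)$, let the control $u$ satisfy (3) for $(\bar z+a,\theta)$. By (W) and Property 2.1, it belongs to an extremal to which (v) applies.

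Given a control $v$ with $\|v-u\|\le\rho$, replace $u$ by $v$ on a single interval $[t_j,t_{j+1})$. The right side of (8) is then $O(k^{-2})$. Apply (4), sum over $j$, and let $k\to\infty$ to get

$$\mathbb E\int_0^1\big(\mathcal E(v)-c|v-u|^2\big)dt\ge0.$$

Since $v$ is arbitrary, a.e. we have $\mathcal E(v)\ge c|v-u|^2$ for all points $v\in U$ with $|v-u|<\rho$. For the remaining points, (W) bounds $\mathcal E(v)$ below by a positive constant when $(a,\theta)$ is small. This proves (Q).

We next verify (11). Let $\mathcal J(a,v)$ be the pathwise cost on $[s,1]$, with parameter $\pi$, of the control $v$ started at $\bar x(s)+a$. Its gradient in $a$ is $\lambda(s)$, where $\lambda$ solves (2) without the conditional expectation. For $\|\pi\|\le1$, assumption (A) and Gronwall's inequality give

$$|\nabla_a\mathcal J(a,v)-\nabla_a\mathcal J(a',v')|\le C\Big(|a-a'|+\int_s^1|v-v'|\,dt\Big),\tag{13}$$

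with $C$ independent of $s$. Equation (2) is affine in $q$ with adapted coefficients, so its unique bounded solution is $\mathbb E_t\lambda(t)$. The localized elements $w^i$ of $S_s(a_i,\pi)$ therefore satisfy $q^i(s)=\mathbb E_s\nabla_a\mathcal J(a_i,u^i)$.

Extend $w^1$ by Property 3.1. Apply (v) to the control that switches from $u^1$ to $u^2$ on $[s,1]\times A$, for arbitrary $A\in\mathcal F_s$. This gives

$$\mathbb E_s\big[\mathcal J(a_1,u^2)-\mathcal J(a_1,u^1)\big]\ge cD,\qquad D:=\mathbb E_s\int_s^1|u^1-u^2|^2dt.$$

Exchange the indices, add, and use (13). We obtain $2cD\le C|a_1-a_2|\sqrt D$. Using (13) once more,

$$|q^1(s)-q^2(s)|\le C\big(|a_1-a_2|+\sqrt D\big)\le K_0|a_1-a_2|,$$

with $K_0$ independent of $s$. Lemma 4.1 now gives (iii).

It remains to remove (W) in the convex case. Conditions (i)–(iii) imply it by Corollary 3.1. Under (iv) or (v), the single-interval variations above, applied to $\bar w$ itself, give quadratic growth of the Hamiltonian near $\bar u$. Convexity then gives (W). □

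## 5. Inequality Constraints

We now specialize to constraints of the kind considered in [5]. They are not perturbed here, so independence of their gradients is an assumption.

**(B)** $U=\{u\mid g(u)\le0\}$ with $g$ of class $C^2$, and the gradients of the active constraints are linearly independent at every point of $U$. The functions $f,\varphi,\gamma$ are twice differentiable in $(x,u)$, for $u$ in a convex neighborhood of $U$. Their first and second derivatives are bounded and uniformly continuous, uniformly in $(t,\omega)$.

By compactness, there is $\alpha>0$ such that the gradients of the constraints with $g_i\ge-\alpha$ are uniformly independent on $U$. Each extremal has a unique multiplier process $\nu\ge0$ for (3). Moreover, $\|\nu-\bar\nu\|\to0$ as $(p,w)\to(0,\bar w)$.

For a process $v$ with $\|v\|_2^2=\mathbb E\int|v|^2dt<\infty$, let $y$ solve $\dot y=f_xy+f_uv$, $y(0)=0$, and put

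$$\mathcal B(v)=\mathbb E\Big[\nabla^2\gamma\,[y(1)]^2+\int_0^1\nabla^2_{(x,u)}(H+\bar\nu\cdot g)\,[(y,v)]^2dt\Big].$$

All derivatives are evaluated along $\bar w$. Let $I_\beta(t)=\{i\mid\bar\nu_i(t)>\beta\}$.

**(SSOSC)** There are $\beta,c>0$ such that $\mathcal B(v)\ge c\|v\|_2^2$ whenever $\nabla g_i(\bar u)\cdot v=0$ for all $i\in I_\beta(t)$, a.e.

**THEOREM 5.1.** *Assume* (A), (B) *and* (W), *and let the filtration be conditionally atomless. Then $S$ is Aubin continuous if and only if* (SSOSC) *holds.*

*Proof.* We show that (SSOSC) is equivalent to (v). If $u+v$ is a control, then (7) and Taylor's formula give

$$J_p(u+v)-J_p(u)=\tfrac12\mathcal B(v)-\mathbb E\int_0^1\nu\cdot g(u+v)\,dt+o(1)\|v\|_2^2.\tag{14}$$

Here $o(1)$ tends to zero uniformly as $(p,w)\to(0,\bar w)$ and $\|v\|\to0$.

Assume (SSOSC). Near the reference point, $\nu_i>\beta/2$ and $g_i(u)=0$ for $i\in I_\beta$. Put $d=\sum_{i\in I_\beta}|g_i(u+v)|$, so that $-\nu\cdot g(u+v)\ge\beta d/2$. Let $v^\perp$ be the pointwise projection of $v$ on the span of the $\nabla g_i(\bar u)$, $i\in I_\beta$. Then

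$$|v^\perp|\le Cd+o(1)|v|,\qquad\mathcal B(v)\ge\tfrac c2\|v\|_2^2-C\|v^\perp\|_2^2.$$

Since $\|d\|=o(1)$, the integral term in (14) absorbs the terms in $d^2$. This proves (v).

Conversely, assume (v), so that (Q) holds. As in [5], we release the weakly active constraints. For small $\beta$, the implicit function theorem gives a control $u$ with $\|u-\bar u\|\le C\beta$ and

$$g_i(u)=0\ \ (i\in I_\beta),\qquad g_i(u)\le-\beta\ \ (i\notin I_\beta).$$

Let $\nu_i=\bar\nu_i$ for $i\in I_\beta$ and $\nu_i=0$ otherwise. Put $\vartheta=-\nabla_u[H(t,\bar z,u)+\nu\cdot g(u)]$, which is $O(\beta)$.

We check (3) pointwise. Choose $\mu>0$, independent of $\beta$, that makes $H(t,\bar z,\cdot)+\nu\cdot g+\frac\mu2|\cdot|^2$ strongly convex. Then $u$ is the only minimizer over $U$ of

$$\ell(v)=H(t,\bar z,v)+\vartheta\cdot v+\tfrac\mu2|v-u|^2.$$

The continuous map $\theta\mapsto\theta-\mu(\hat u(t,\bar z,\theta)-\bar u)$ has inner product at least $|\theta|^2$ with $\theta$. By Brouwer's theorem it takes the small value $\vartheta-\mu(u-\bar u)$ at some $\theta$. The corresponding $\hat u$ minimizes $\ell$. Hence $\hat u=u$ and $\theta=\vartheta$, which is (3).

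By Property 2.1, $(\bar z,u)$ is an extremal for a parameter of size $O(\beta)$. Let $v$ be bounded, with $\nabla g_i(u)\cdot v=0$ for $i\in I_\beta$. There are controls $u+\varepsilon v+O(\varepsilon^2)$ that keep these constraints active. Comparing (4) with (14) as $\varepsilon\to0$ gives $\mathcal B(v)\ge(2c-o(1))\|v\|_2^2$, where now $o(1)\to0$ as $\beta\to0$.

The projections on the tangent subspaces at $u$ and at $\bar u$ differ by $O(\beta)$. Since $\mathcal B$ is bounded and bounded processes are dense, (SSOSC) follows for small $\beta$. □

## 6. The Role of the Filtration

**THEOREM 6.1.** *The following are equivalent:*

(i) *the filtration is conditionally atomless;*

(ii) *in every problem satisfying* (A) *and* (W) *for which $S$ has a Lipschitzian localization, $\bar u$ is a local minimizer of $J_0$ in $L^\infty$.*

*Proof.* Theorem 2.1 gives (i) ⇒ (ii).

If (i) fails, there are $s<t$ and $A\in\mathcal F_t$ with $P(A)>0$ such that every $\mathcal F_t$-measurable variable agrees on $A$ with an $\mathcal F_s$-measurable one. Put $m(r)=\mathbb E_r1_A$ and $\tau=\int_s^tm(r)\,dr$. Then $\tau>0$ on $A$. After intersecting $A$ with an event of $\mathcal F_s$, we may assume that $\tau$ is bounded away from zero on $A$. Take

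$$U=[-1,1],\qquad f=1_{[s,t]}u,\qquad\varphi=u^2/2,\qquad\gamma(x)=-1_Ax^2/\tau,$$

with $\gamma$ cut off smoothly for $|x|\ge1$. The extremal $\bar w=0$ satisfies (W).

Near $\bar w$, condition (3) reads $u=-1_{[s,t]}q-\vartheta$. Put $X=1_Ax(t)$, and let $V$ be bounded, $\mathcal F_s$-measurable and equal to $X/\tau$ on $A$. Up to a bounded linear function of $p$, we have $q(r)=-2m(r)V$ on $[s,t]$. Integrating the state equation gives

$$X=2X+1_A\Lambda p,$$

where $\Lambda$ is a bounded linear map into $L^\infty(\mathcal F_t)$. This equation has exactly one solution, and that solution determines an extremal. So $S$ is locally a bounded linear map.

However, $\mathbb E[1_A\tau]=\mathbb E\int_s^tm^2dr$, and therefore

$$J_0(\varepsilon m1_{[s,t]})=-\frac{\varepsilon^2}2\,\mathbb E\int_s^tm^2dr<0=J_0(0)$$

for all small $\varepsilon>0$. Thus (ii) fails. □

*Remark 6.1.* For the trivial filtration, the implication (i) ⇒ (ii) of Theorem 2.1 fails as well. Let $U$ be the unit disc, $f=u$ and $\varphi=|u|^2/2$. Near zero let $\gamma=\Phi-|x|^2/2$, where $\Phi=r^2\cos3\theta$ in polar coordinates. This is a variant of Kummer's example in [11].

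The extremals near zero correspond to the solutions of $\nabla\Phi(x(1))=\Lambda p$, with $\Lambda$ linear and onto. The map $\nabla\Phi$ is positively homogeneous and has winding number $-2$. Away from the origin its derivative is bounded, with determinant at most $-9$. Its inverse is therefore Aubin continuous, and two-valued away from the origin.

## 7. Forward–Backward Equations

In $L^2$, a large perturbation on a rare event is small. The argument of Lemma 3.2 then gives a global conclusion.

Let $(\mathcal F_t)$ be the augmented filtration of a finite-dimensional Brownian motion $W$. Consider, in arbitrary finite dimensions,

$$
\begin{aligned}
dX&=[b(t,X,Y,Z)+\xi]\,dt+[\sigma(t,X,Y)+\chi]\,dW,&X(s)&=\zeta,\\
dY&=-[\ell(t,X,Y,Z)+\psi]\,dt+Z\,dW,&Y(1)&=\Gamma(X(1))+\eta.
\end{aligned}\tag{15}
$$

The coefficients $b,\sigma,\ell$ are progressively measurable and $\Gamma$ is $\mathcal F_1$-measurable. All four are $L$-Lipschitz in the unknowns and square integrable at the origin.

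The parameters $\zeta\in L^2(\mathcal F_s)$ and $\pi=(\xi,\chi,\psi,\eta)$ carry $L^2$ norms. Solutions carry the norm $(\mathbb E[\sup|X|^2+\sup|Y|^2+\int|Z|^2dt])^{1/2}$. Let $\Sigma_s(\zeta,\pi)$ be the solution set on $[s,1]$.

**THEOREM 7.1.** *Under these assumptions, the following are equivalent:*

(i) *$\Sigma_0$ is Aubin continuous at some point of its graph;*

(ii) *every $\Sigma_s$, $0\le s\le1$, is everywhere single-valued and Lipschitz, with a constant independent of $s$.*

By pasting, (ii) makes $Y(s)$ a pathwise Lipschitz function of $X(s)$, as in (6). The Lipschitz decoupling used in [13] as a sufficient condition is thus necessary for Aubin continuity at even one point.

*Proof.* Only (i) ⇒ (ii) needs proof. Let $M$ be the Aubin constant at a solution $(\bar X,\bar Y,\bar Z)$.

Suppose that $s>0$ and that $\Sigma_s$ is single-valued and Lipschitz, as it is for $s=1$. Write $Y(s)=\Theta_\pi(\zeta)$. Pasting gives (6) with some constant $K$. It also shows that, on any $A\in\mathcal F_s$, the value $\Theta_\pi(\zeta)$ depends only on the restriction of $(\zeta,\pi)$ to $A$. We claim that $K$ can be replaced by $2ML$.

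Fix $\pi$, constant vectors $a_1\ne a_2$, and $\lambda>0$. Put $\delta=|a_1-a_2|$, and suppose that

$$B=\{|\Theta_\pi(a_1)-\Theta_\pi(a_2)|>\lambda\delta\}$$

has positive probability. For $0<\varepsilon<s$, partition the range of $W_s-W_{s-\varepsilon}$ into cells of probability at most $\varepsilon$. Intersecting $B$ with a suitable cell gives $A\subset B$ with $P(A)>0$ and $\mathbb E_{s-\varepsilon}1_A\le\varepsilon$.

On $[s,1]\times A$, let $(X,Y,Z)$ be $\Sigma_s(a_2,\pi)$ with its first component shifted by $a_1-a_2$. Off $A$, use the reference solution. On $[0,s]$, put

$$X(t)=\bar X(t)+\mathbb E_t[X(s)-\bar X(s)],\qquad Y(t)=\bar Y(t)+\mathbb E_t[Y(s)-\bar Y(s)],$$

and obtain $Z$ by martingale representation. This triple solves (15) on $[0,1]$ for the parameter given by its residuals. Since $P(A)\le\varepsilon$, the triple and its parameter converge to the reference pair as $\varepsilon\to0$.

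On $[s,1]\times A$, each of the four residuals differs from the corresponding component of $\pi$ by at most $L\delta$. Replace them there by $\pi$. Aubin continuity gives a solution $(X',Y',Z')$ within distance $R=2ML\delta\sqrt{P(A)}$.

Put $D=X'-X$. The parameter is unchanged before $s$, and $\sigma$ does not involve $Z$. Hence

$$\|D(s)-D(s-\varepsilon)\|_2\le C\sqrt\varepsilon\,R,\qquad\|1_AD(s-\varepsilon)\|_2\le\sqrt\varepsilon\,R.$$

On $A$ we have $Y(s)=\Theta_\pi(a_2)$ and $Y'(s)=\Theta_\pi(a_1+D(s))$. It follows that

$$\lambda\delta\sqrt{P(A)}\le\|Y(s)-Y'(s)\|_2+K\|1_AD(s)\|_2\le(1+CK\sqrt\varepsilon)R.$$

Letting $\varepsilon\to0$ gives $\lambda\le2ML$. Approximation by simple random variables proves the claim.

Finally, we apply the short-horizon iteration of [1] on $[s-\tau,s]$. Given a triple, integrate the forward equation with the coefficients evaluated at that triple, obtaining $\tilde X$. Then solve the backward equation with the driver evaluated at the same triple and terminal value $\Theta_\pi(\tilde X(s))$. By Itô's isometry and Doob's inequality, this map has Lipschitz constant at most $C(1+2ML)\sqrt\tau$, with $C$ depending only on $L$.

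The map is therefore a contraction for a step $\tau$ that depends only on $M$ and $L$, and it is Lipschitz in the parameter. Thus $\Sigma_{s'}$ is single-valued and Lipschitz, uniformly for $\max\{0,s-\tau\}\le s'\le s$. Finitely many steps prove (ii). □
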